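\documentclass[11pt]{article}
\usepackage{enumerate,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\allowdisplaybreaks

\title{\textbf{The price of adaptive inference for domain means\\ subject to partial orderings}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Order constraints let a small survey domain borrow information from its neighbors. We determine how much of this information a valid confidence interval can use, when the direct estimators are independent and normal with known precisions. The expected length of an interval is compared, at every vector of means, with the shortest expected length that any valid interval has at that vector. The smallest achievable worst-case ratio is called the price of adaptation. For every finite partial ordering and every domain that is neither minimal nor maximal, the price at the least favorable precisions has exact order $\sqrt{\Delta}/(3+\log\Delta)^{3/2}$. Here $\Delta$ is the largest number of mutually incomparable domains lying above, or below, the given one. An explicit interval attains this order. For a table with a fixed number $q\geq2$ of ordered factors, $m$ levels per factor and equal precisions, the price at the worst cell is $(\log m)^{(q-1)/2}$ up to powers of $\log\log m$. Thus the constant-factor adaptation known for one monotone factor is impossible for two. The results extend to known covariance matrices that are comparable to a diagonal matrix, and they give asymptotically valid design-based intervals for a fixed number of domains.
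\end{abstract}

\section{Introduction}

Statistical agencies publish estimates for many small domains, and each estimate needs a margin of error. When a domain has few sampled units, the interval based on its own data is often too long to be useful. When it has none, there is no such interval. Qualitative knowledge can help. If mean earnings increase with both education and experience, then the mean of a cell in the education-by-experience table is bounded above and below by the means of many other cells.

\cite{wu16} used this idea for a simple ordering, and \cite{oliva18} extended it to partial orderings and other linear inequality constraints. Under a partial ordering, their estimator pools neighboring domains until the constraints hold, and their Wald interval uses the standard error of the selected pool. \cite{xu21} refined the variance estimator, and \cite{liao24} treated empty domains. In simulations these intervals are shorter than the direct ones and cover well. However, treating the selected pool as fixed is not uniformly valid. Take three ordered domains with means $(-\eta,0,\eta)$ and independent normal estimators with standard errors $(\eta^2,1,\eta^2)$, weighted by their precisions. As $\eta\to0$, the middle domain is pooled with a neighbor with probability tending to one. Its estimate is then $\pm\eta+O_p(\eta^2)$ and its reported standard error is at most $\eta^2$, so the coverage tends to zero. This raises a basic question: how much of the gain promised by pooling can be kept by an interval that is valid for all means satisfying the constraints?

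\cite{hwang94} obtained valid intervals for several orderings by centering intervals of the usual length at constrained estimators. For the length itself, the natural benchmark is due to \cite{cai13}: the smallest expected length, at the true means, of any valid interval. It is essentially the length that results from knowing which domains should be pooled. For a monotone function of one variable observed with constant noise level, they constructed a single interval that is within a constant factor of the benchmark at every function. With several ordered factors, \cite{deng21} obtained asymptotically exact intervals at a fixed smooth function, and \cite{kwon20} obtained intervals whose maximal lengths adapt over H\"older classes. These multivariate results do not compare an interval with the benchmark at every monotone function. To our knowledge, it has not been known whether the benchmark is attainable for a double monotone table, or how closely it can be approached under a general partial ordering.

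This paper answers both questions for independent normal estimators with known precisions. Consider a domain that is neither minimal nor maximal, and let $\Delta$ be the largest number of mutually incomparable domains on one side of it. We construct a valid interval whose expected length exceeds the benchmark by at most a constant times
\begin{equation}\label{eq:Psi}
\Psi(\Delta)=\frac{\sqrt{\Delta}}{(3+\log\Delta)^{3/2}},
\end{equation}
whatever the means, the precisions and the number of domains. We also show, for every partial ordering, that there are precisions under which no valid interval improves on this order. The reason is that incomparable neighbors are much less useful than pooling suggests. If a quarter of $\Delta$ equally precise incomparable neighbors share the mean of the target domain, then ideal pooling uses $\Delta/4$ of them. In the worst case, a valid interval obtains the precision of only about $(\log\Delta)^3$ of them. The loss does not disappear in balanced designs. For an $m\times m$ table with equal precisions, the unavoidable factor at the worst cell is $\sqrt{\log m}$ up to powers of $\log\log m$.

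Several of our tools come from earlier work. Choosing the amount of pooling from the gap between an upper and a lower average is an idea of \cite{cai13}. Unbiased estimation of polynomials, together with lower bounds from priors with matching moments, is due to \cite{lepski99} and \cite{cai11}, and the growth of Chebyshev polynomials outside their interval was exploited by \cite{wuyang19}. The order in Equation \ref{eq:Psi} appears in a lower bound of \cite{blanchard18} for testing whether a normal mean lies in an orthant. Our contributions are an interval that attains this order with no further logarithmic loss, and the reductions that turn moment matching into lower bounds for partial orderings and balanced tables.

Section \ref{sec:interval} defines the benchmark and the proposed interval, and describes some orderings of interest. Section \ref{sec:properties} states the assumptions and main results, including those for correlated and design-based estimators. Section \ref{sec:conclusions} discusses limitations and open problems. All proofs are in Appendix \ref{sec:appendix}.

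\section{Confidence intervals for constrained domain means}\label{sec:interval}

\subsection{Notation and preliminaries}

Let $\preceq$ be a partial ordering of the domains $1,\dots,D$, and let
\[
\Omega=\{\bmu\in\mathbb{R}^D:\ \mu_x\leq\mu_y \text{ whenever } x\preceq y\}.
\]
This cone has the form $\{\boldsymbol{A}\bmu\geq\boldsymbol{0}\}$ considered by \cite{oliva18}. The direct estimator of $\mu_x$ is $Y_x$, and its precision (inverse variance) is $w_x\geq0$. An empty domain has $w_x=0$ and no observation. For a set $S$ of domains, write $w(S)=\sum_{x\in S}w_x$ for its \textsl{weight}. If $w(S)>0$, let $\overline{Y}_S$ and $\overline{\mu}_S$ be the $w$-weighted averages of the $Y_x$ and the $\mu_x$ over $S$.

Fix a target domain $d$, and put
\[
P^+=\{x: x\succeq d\},\qquad P^-=\{x: x\preceq d\}.
\]
A set $S\subseteq P^+$ is a \textsl{lower subset} of $P^+$ if $d\preceq x\preceq y\in S$ implies $x\in S$. An \textsl{antichain} is a set of mutually incomparable domains. Let $\Delta_d$ be the size of the largest antichain contained in $P^+$ or in $P^-$. The function $\Psi$ of Equation \ref{eq:Psi} is nondecreasing on $[1,\infty)$.

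\subsection{The benchmark and the price of adaptation}

A possibly randomized interval $I$ is \textsl{valid} if $P_{\bmu}(\mu_d\in I)\geq1-\alpha$ for all $\bmu\in\Omega$. Its length is denoted by $|I|$. The benchmark and the \textsl{price of adaptation} are
\begin{equation}\label{eq:price}
L^*(\bmu)=\inf_{I\text{ valid}}\E_{\bmu}|I|,\qquad
\rho_d(\bw)=\inf_{I\text{ valid}}\ \sup_{\bmu\in\Omega}\frac{\E_{\bmu}|I|}{L^*(\bmu)}.
\end{equation}
The interval in the first infimum may be tailored to $\bmu$, although it must be valid everywhere. The price measures how well a single interval can do at all $\bmu$ simultaneously. Clearly $\rho_d(\bw)\geq1$. Since $\Omega$ is a cone, the price does not change when $\bw$ is multiplied by a positive constant.

The benchmark has a simple description in terms of pooling. For $t>0$, let
\[
S^{\pm}(t)=\{x\in P^{\pm}: |\mu_x-\mu_d|\leq t\},
\]
and define
\begin{equation}\label{eq:r}
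r^{\pm}=\min\{t>0:\ t^2\,w(S^{\pm}(t))\geq1\},\qquad r(\bmu)=\max(r^+,r^-).
\end{equation}
The minima exist by right-continuity when $w(P^+)$ and $w(P^-)$ are positive. With $r=r(\bmu)$, the averages over $S^+(r)$ and $S^-(r)$ have bias and standard error at most $r$. Lemma \ref{lem:benchmark} shows that $L^*(\bmu)$ and $r(\bmu)$ agree up to constants that depend only on $\alpha$.

\subsection{Proposed interval}\label{sec:proposed}

The construction has three steps: forming pools, bounding the smallest pool mean, and selecting the size of the pools.

A \textsl{$(p,\gamma)$-scheme} on $P^+$, where $0<\gamma\leq1$, is a partition of $P^+$ into at most $p$ ordered lists with the following property. For every lower subset $S$ of $P^+$, the longest initial segments of the lists that are contained in $S$ have total weight at least $\gamma\,w(S)$. A scheme on $P^-$ is defined in the same way after reversing the ordering. Suppose that both sides have a $(p,\gamma)$-scheme. They remain schemes if $p$ is increased. Put
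\[
k=\left\lfloor \frac{\log_2p}{20}\right\rfloor,\qquad \kappa=k^{-3/2}.
\]
We increase $p$, if necessary, to the smallest integer $p_0=p_0(\alpha,\gamma)\geq2^{20}$ such that all $p\geq p_0$ satisfy
\begin{equation}\label{eq:p0}
4p^{-1/2}\left\{2+\log_2\left(2800\,k^2\alpha^{-1}\sqrt{p/\gamma}\right)\right\}\leq\alpha/2.
\end{equation}

Let $\sigma$ range over the numbers $2^j$, $j\in\mathbb{Z}$. From each list on $P^+$ with weight at least $\sigma^{-2}$, take the shortest initial segment with weight at least $\sigma^{-2}$. These segments $B_1,\dots,B_{p'}$ are the \textsl{pools at level} $\sigma$. They are disjoint, and each satisfies $\overline{\mu}_{B_i}\geq\mu_d$. Put $X_i=\overline{Y}_{B_i}/\sigma$, which has variance $s_i^2=1/\{\sigma^2w(B_i)\}\leq1$.

Let $T_k(y)=\sum_{j=0}^kc_jy^j$ be the Chebyshev polynomial of degree $k$, so that $T_k(\cos v)=\cos kv$ and $T_k(\cosh v)=\cosh kv$. Define
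\begin{align}
H(t)&=\sum_{i=1}^{p'}\sum_{j=0}^kc_j\exp\left\{\frac{j(t-X_i)}{\sqrt{k}}-\frac{j^2s_i^2}{2k}\right\},\label{eq:H}\\
u&=\min\Big[\ \min_iX_i+\sqrt{3\log p},\ \ \min\{t:H(t)\geq2p\}\ \Big].\label{eq:u}
\end{align}
The last minimum exists because $H$ is continuous, $H(-\infty)\leq p$ and $H(\infty)=\infty$. Set $u^+_\sigma=\sigma u$, or $u^+_\sigma=\infty$ if there is no pool at level $\sigma$. Define $-u^-_\sigma$ by applying the same construction to $-\bY$ on $P^-$.

The first term in Equation \ref{eq:u} is a Bonferroni bound for the smallest of the means $m_i=\E X_i$. The second term combines the pools. The statistic $H(t)$ is unbiased for $\sum_iT_k(e^{(t-m_i)/\sqrt{k}})$. A pool with $m_i\geq t$ contributes a number in $[-1,1]$, however large its mean is. The contribution of a pool with $m_i<t$ becomes large as soon as $t-m_i$ is a large multiple of $\kappa$.

Finally, let $(\widehat{\sigma},\widehat{\tau})$ minimize
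\begin{equation}\label{eq:h}
h(\sigma,\tau)=\max\{u^+_\sigma-u^-_\tau,\ \kappa\sigma,\ \kappa\tau\},
\end{equation}
with a fixed rule for ties, and let $\widehat{h}$ be the minimum. It is attained, since $h$ is infinite when either level is small enough and tends to infinity as either level grows. The proposed interval is
\begin{equation}\label{eq:I}
\widehat{I}=\big[\,u^-_{\widehat{\tau}}-\widehat{h},\ u^+_{\widehat{\sigma}}+\widehat{h}\,\big],
\end{equation}
taken to be empty if its endpoints are reversed. Its length is at most $3\widehat{h}$.

\subsection{Some orderings of interest}

\begin{itemize}
\item \textbf{General partial orderings.} By the theorem of \cite{dilworth50}, a finite partially ordered set whose largest antichain has $p$ elements can be partitioned into $p$ chains. A lower subset meets each chain in an initial segment. Hence both sides of $d$ always have a $(\Delta_d,1)$-scheme.
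\item \textbf{One long factor.} A simple ordering has $\Delta_d=1$. In the application of \cite{oliva18} to college graduates, each connected group of domains is a union of at most $5\times2\times2=20$ chains along the variable time since highest degree. Thus $\Delta_d\leq20$, however finely time is divided.
\item \textbf{Monotone tables.} The domains are the cells of $\{1,\dots,m\}^q$, ordered coordinatewise; $q=2$ is the double monotone case. Here $\Delta_d$ can be of order $m^{q-1}$. With equal precisions, however, Lemma \ref{lem:table} gives a scheme with only $(1+\lceil\log_2m\rceil)^{q-1}$ lists.
\end{itemize}

\section{Properties of the proposed interval}\label{sec:properties}

\subsection{Assumptions}

\begin{itemize}
\item[A1.] The error level satisfies $0<\alpha\leq1/4$.
\item[A2.] The $Y_x$ with $w_x>0$ are independent, with $Y_x\sim\mathcal{N}(\mu_x,1/w_x)$ and $\bmu\in\Omega$. The precisions are known, and $w(P^+)$ and $w(P^-)$ are positive.
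\item[A3.] Along a sequence of finite populations $U_N$ and samples of size $n_N$, the domains and their ordering are fixed, and the vector of population domain means $\overline{\boldsymbol{y}}_{U_N}$ belongs to $\Omega$. The vector of direct estimators satisfies
\[
\bZ_N=\sqrt{n_N}\,(\tilde{\boldsymbol{y}}_{s_N}-\overline{\boldsymbol{y}}_{U_N})\overset{d}{\rightarrow}\mathcal{N}(\boldsymbol{0},\bS),
\]
and a consistent estimator $\widehat{\bS}_N$ of $\bS$ is available.
\end{itemize}

Assumption A1 is used throughout. Assumption A2 is the usual sampling model for direct estimators in small area estimation. It puts no restriction on the number of domains or on their relative precisions, and the target domain may be empty. Assumption A3 replaces A2 in the design-based result. For H\'ajek estimators it follows by linearization from standard conditions on the design, provided that the population means obey the ordering.

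\subsection{Main results}

The first theorem gives the coverage and length of the proposed interval. Both statements are nonasymptotic.

\begin{theorem}\label{theo:upper}
Assume A1--A2, and suppose that $P^+$ and $P^-$ have $(p,\gamma)$-schemes. Then the interval in Equation \ref{eq:I} is valid, and
\[
\E_{\bmu}|\widehat{I}|\leq C\,\Psi(p)\,L^*(\bmu)\qquad\text{for every }\bmu\in\Omega,
\]
where $C$ depends only on $\alpha$ and $\gamma$.
\end{theorem}

The number of levels that are searched can be arbitrarily large, but it does not enter the bound. Theorem \ref{theo:main} is our main result. It shows that, with Dilworth's scheme, the factor in Theorem \ref{theo:upper} is the right one for each individual partial ordering.

\begin{theorem}\label{theo:main}
Assume A1--A2. There are constants $0<c<C<\infty$, depending only on $\alpha$, such that for every finite partial ordering and every domain $d$ that is neither minimal nor maximal,
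\[
c\,\frac{\sqrt{\Delta_d}}{(3+\log\Delta_d)^{3/2}}\ \leq\ \sup_{\bw}\rho_d(\bw)\ \leq\ C\,\frac{\sqrt{\Delta_d}}{(3+\log\Delta_d)^{3/2}}.
\]
The lower bound already holds for a vector of strictly positive precisions. If $d$ is minimal or maximal, then the direct interval has length at most $C\,L^*(\bmu)$ for all $\bw$ and $\bmu$.
\end{theorem}

Consequently, over a family of orderings and non-extreme targets, ideal pooling can be matched up to a constant for all precisions if and only if $\Delta_d$ is bounded. The case $\Delta_d=1$ extends the monotone result of \cite{cai13} to arbitrary precisions and empty domains.

The precisions that prove the lower bound in Theorem \ref{theo:main} are unequal. The next theorem shows that balance reduces the price in a table with a few long factors, but does not remove it.

\begin{theorem}\label{theo:table}
Assume A1--A2, with domains $\{1,\dots,m\}^q$ ordered coordinatewise and equal precisions.
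\begin{enumerate}[(i)]
\item For $q\geq2$ and $m\geq3$,
\[
c\,\frac{(\log m)^{(q-1)/2}}{(\log\log m)^{(q+2)/2}}\ \leq\ \max_d\rho_d(\bw)\ \leq\ C\,\frac{(\log m)^{(q-1)/2}}{(\log\log m)^{3/2}},
\]
where $c,C>0$ depend only on $\alpha$ and $q$.
\item For $m=2$, so that $D=2^q$, we have $\max_d\rho_d(\bw)\geq c\,D^{1/65}$, where $c>0$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

In particular, no valid interval stays within a constant factor of the benchmark at all means in large double monotone tables. This applies to intervals based on linearization, replication, likelihood ratios or any other method. When many binary factors are crossed, the price is at least a power of the number of domains.

Direct estimators are correlated when strata or clusters cut across domains. Let $\rho_d(\bS)$ be the price in Equation \ref{eq:price} when $\bY\sim\mathcal{N}(\bmu,\bS)$ with $\bS$ known and positive definite. Inequalities between matrices refer to the positive semidefinite order.

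\begin{theorem}\label{theo:correlated}
Assume A1. The following hold with constants $c,C>0$ depending only on $\alpha$.
\begin{enumerate}[(i)]
\item Let $\bW=\mathrm{diag}(\bw)$ be positive definite and $\Lambda\geq1$. If $\Lambda^{-1}\bW^{-1}\leq\bS\leq\bW^{-1}$, then
\[
c\,\Lambda^{-1/2}\rho_d(\bw)\leq\rho_d(\bS)\leq C\,\Lambda^{1/2}\rho_d(\bw).
\]
\item For every $\bS$ we have $\rho_d(\bS)\leq C\sqrt{D}$. This remains true if $\Omega$ is any cone $\{\boldsymbol{A}\bmu\geq\boldsymbol{0}\}$ with nonempty interior.
\item For the simple ordering of $D\geq3$ domains, there is a $\bS$ with $\rho_2(\bS)\geq c\,\Psi(D)$.
\end{enumerate}
\end{theorem}

By part (i), Theorem \ref{theo:main} extends to correlation matrices with bounded condition number, and Theorem \ref{theo:table} extends to covariance matrices with bounded condition number. Part (iii) shows that some restriction on the correlations is needed. Together, parts (ii) and (iii) determine the largest price over all such cones and all covariance matrices, up to a factor of order $(\log D)^{3/2}$.

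Our last result returns to design-based inference. Fix a positive definite diagonal matrix $\bW$ such that $\bW^{-1}-\bS$ is positive definite. Given the sample, draw $\boldsymbol{\eta}_N\sim\mathcal{N}(\boldsymbol{0},\bW^{-1}-\widehat{\bS}_N)$, or put $\boldsymbol{\eta}_N=\boldsymbol{0}$ if this matrix is not positive definite. Let $\widehat{I}_N$ be the proposed interval computed from $\sqrt{n_N}\,\tilde{\boldsymbol{y}}_{s_N}+\boldsymbol{\eta}_N$, with precisions $\bW$ and Dilworth's scheme.

\begin{theorem}\label{theo:design}
Under A1 and A3,
\[
\liminf_{N\to\infty}P\big(\overline{y}_{U_{d,N}}\in n_N^{-1/2}\,\widehat{I}_N\big)\geq1-\alpha.
\]
Moreover, for every $t>0$,
\[
\limsup_{N\to\infty}P\big\{|\widehat{I}_N|>t\,C\,\Psi(\Delta_d)\,L^*(\sqrt{n_N}\,\overline{\boldsymbol{y}}_{U_N})\big\}\leq1/t,
\]
where $L^*$ is the benchmark for the precisions $\bW$ and $C$ depends only on $\alpha$.
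\end{theorem}

No separation between the population means is needed in Theorem \ref{theo:design}. They may be equal, or approach each other at any rate.

\section{Conclusions}\label{sec:conclusions}

For independent normal estimators with known precisions, the worst-case cost of not knowing which domains to pool depends on the ordering only through the largest antichain above or below the target, apart from extreme targets and constant factors. Refining a single ordered factor leaves this cost bounded. Crossing several long factors makes it unbounded, even when the sample is balanced.

The results concern orders of magnitude. The constants in our construction are large and have not been optimized, so the interval would need numerical calibration before routine use. A simple safeguard is to compute it at error level $\alpha/10$ and intersect it with the direct interval at error level $9\alpha/10$, when $w_d>0$. This preserves validity and, by Lemma \ref{lem:benchmark}, the bound in Theorem \ref{theo:upper}. For $\alpha=0.05$ the result is never more than $3\%$ longer than the direct interval.

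Some questions remain open. We have not determined the power of $\log\log m$ in Theorem \ref{theo:table}(i) or the exponent in Theorem \ref{theo:table}(ii). Theorem \ref{theo:main} is sharp at the least favorable precisions, and it does not give the price for each individual $\bw$. Finally, Equation \ref{eq:H} relies on normality and known variances, and a design-based theory with a growing number of very small domains would have to relax both.

\appendix

\section{Appendix}\label{sec:appendix}

We first prove five lemmas, and then the theorems. We write $\mathrm{TV}$ for total variation distance and $z$ for the upper $\alpha/2$ standard normal quantile. Two normal laws with the same covariance, whose means are at Mahalanobis distance $t$, satisfy $\mathrm{TV}=2\Phi(t/2)-1\leq0.4\,t$.

\begin{lemma}\label{lem:benchmark}
Under A1--A2, $\ r(\bmu)/10\leq L^*(\bmu)\leq(4+2z)\,r(\bmu)$ for every $\bmu\in\Omega$.
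\end{lemma}

\begin{proof}
Write $r=r(\bmu)$, and regard $S^{\pm}=S^{\pm}(r)$ as fixed sets. Both have weight at least $r^{-2}$. Every $\bnu\in\Omega$ satisfies $\overline{\nu}_{S^-}\leq\nu_d\leq\overline{\nu}_{S^+}$, so the interval $[\overline{Y}_{S^-}-zr,\ \overline{Y}_{S^+}+zr]$ is valid. Under $\bmu$ we have $\E|\overline{Y}_{S^{\pm}}-\mu_d|\leq2r$, which gives the upper bound.

For the lower bound, suppose by symmetry that $r=r^+$. Letting $t\uparrow r^+$ in Equation \ref{eq:r} gives
\begin{equation}\label{eq:strict}
w\big(\{x\in P^+:\mu_x<\mu_d+r^+\}\big)\leq(r^+)^{-2}.
\end{equation}
Put $\nu_x=\max(\mu_x,\mu_d+r)$ for $x\in P^+$, and $\nu_x=\mu_x$ otherwise. Then $\bnu\in\Omega$ and $\nu_d=\mu_d+r$, and Equation \ref{eq:strict} gives $\sum_xw_x(\nu_x-\mu_x)^2\leq1$. Under $\bmu$, a valid interval therefore contains both $\mu_d$ and $\nu_d$ with probability at least $1-2\alpha-0.4\geq0.1$.
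\end{proof}

\begin{lemma}\label{lem:minimum}
Let $p\geq2^{20}$, and let $k$ and $\kappa$ be as in Section \ref{sec:proposed}. Let $X_i\sim\mathcal{N}(m_i,s_i^2)$, $i=1,\dots,p'$, be independent, where $1\leq p'\leq p$ and $s_i\leq1$. Put $m_*=\min_im_i$, and define $u$ by Equation \ref{eq:u}.
\begin{enumerate}[(i)]
\item For every $x\geq0$, $\ P(u\leq m_*-x)\leq2p^{-1/2}e^{-2x/\sqrt{k}}$.
\item If $b\leq m_*+1$ and at least $\ell\geq1$ of the $m_i$ are at most $b$, then $\E(u-b)_+\leq121\,\kappa\,(p/\ell)^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The definition of $k$ gives $1024^k\leq\sqrt{p}$ and $\log p\leq40k\log2$. The normal moment generating function gives
\begin{equation}\label{eq:EH}
\E H(t)=\sum_iT_k\big(e^{(t-m_i)/\sqrt{k}}\big).
\end{equation}
Write $H(t)=\sum_jc_je^{j(t-m_*)/\sqrt{k}}M_j$, where
\[
M_j=\sum_i\exp\{j(m_*-X_i)/\sqrt{k}-j^2s_i^2/(2k)\}.
\]
The $i$th summand of $M_j$ has second moment $\exp\{2j(m_*-m_i)/\sqrt{k}+j^2s_i^2/k\}\leq e^k$. Hence $\mathrm{var}(M_j)\leq pe^k$, and $M_0$ is constant. The recursion $T_{k+1}(y)=2yT_k(y)-T_{k-1}(y)$ gives $\sum_j|c_j|\leq(1+\sqrt2)^k$. By Minkowski's inequality and $(1+\sqrt2)^2e<16$,
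\begin{equation}\label{eq:V}
V=\sum_{j=1}^k|c_j|\,|M_j-\E M_j|\qquad\text{satisfies}\qquad \E V^2\leq16^kp.
\end{equation}

(i) Since $|T_k|\leq1$ on $[0,1]$, we have $H(t)\leq p+e^{-x/\sqrt{k}}V$ simultaneously for all $t\leq m_*-x$. By Equation \ref{eq:V}, the probability that $H(t)\geq2p$ for some such $t$ is at most
\[
16^kp^{-1}e^{-2x/\sqrt{k}}\leq p^{-1/2}e^{-2x/\sqrt{k}}.
\]
For the other term in Equation \ref{eq:u}, a union bound gives
\[
P\Big(\min_iX_i+\sqrt{3\log p}\leq m_*-x\Big)\leq p\,e^{-(\sqrt{3\log p}+x)^2/2}\leq p^{-1/2}e^{-2x}.
\]
Adding the two bounds proves (i).

(ii) Put $x=11\kappa(p/\ell)^{1/4}$. Using the first term of Equation \ref{eq:u} and one index with $m_i\leq b$, we obtain
\begin{equation}\label{eq:crude}
\{\E(u-b)_+^2\}^{1/2}\leq1+\sqrt{3\log p}\leq11\sqrt{k}.
\end{equation}
If $x>\sqrt{k}$, this is at most $11x$, as required.

Suppose that $x\leq\sqrt{k}$, and let $t=b+x$. For $v\geq0$ we have $e^v\geq\cosh\sqrt{2v}$. As $T_k$ is increasing on $[1,\infty)$,
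\[
T_k(e^v)\geq\cosh(k\sqrt{2v})\geq\frac{(2k^2v)^4}{8!}.
\]
For $v=x/\sqrt{k}$, the right side equals $(22^4/8!)\,p/\ell\geq4p/\ell$. At least $\ell$ terms of Equation \ref{eq:EH} are this large, and every other term is at least $-1$. Hence $\E H(t)\geq3p$. Also $t-m_*\leq2\sqrt{k}$, so $|H(t)-\E H(t)|\leq e^{2k}V$. Since $16e^4<1024$,
\[
P(u>t)\leq P\{H(t)<2p\}\leq(16e^4)^k/p\leq p^{-1/2}.
\]
By Equation \ref{eq:crude}, the Cauchy--Schwarz inequality and $p^{-1/4}\leq32^{-k}\leq k^{-2}$,
\[
\E(u-b)_+\leq x+11\sqrt{k}\,p^{-1/4}\leq x+11\kappa\leq2x.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:table}
In the table $\{1,\dots,m\}^q$ with equal precisions, both sides of every cell have a $(p,\gamma)$-scheme with $p=(1+\lceil\log_2m\rceil)^{q-1}$ and $\gamma=2^{1-q}$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $P^+$. Renumber its cells so that $d=(1,\dots,1)$. Divide the positive integers into the classes $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$. Put two cells in the same list if their $i$th coordinates are in the same class for each $i\geq2$. Sort each list by the first coordinate, breaking ties arbitrarily. There are at most $p$ lists.

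Let $S$ be a lower subset of $P^+$. For $x\in S$, put $x'=(x_1,\lceil x_2/2\rceil,\dots,\lceil x_q/2\rceil)$. Every integer in the class of $\lceil x_i/2\rceil$ is at most $x_i$. Thus all cells in the list of $x'$ whose first coordinate is at most $x_1$ lie below $x$, and so belong to $S$. They form an initial segment containing $x'$. The map $x\mapsto x'$ is at most $2^{q-1}$-to-one, which proves the claim.
\end{proof}

The next lemma is a version of the standard moment-matching construction.

\begin{lemma}\label{lem:moments}
For an integer $k\geq1$, put $M=\sqrt{k}/10$ and $\delta=M/(2k^2)=k^{-3/2}/20$. There are finitely supported probability measures $\pi_0$ on $[0,2M]$ and $\pi_1$ on $[\delta,2M]$, with $\pi_0(\{0\})\geq1/2$, such that for all $0\leq\beta\leq1$,
\[
\mathrm{TV}\left(\int\mathcal{N}(\beta\xi,1)\,\pi_0(d\xi),\ \int\mathcal{N}(\beta\xi,1)\,\pi_1(d\xi)\right)\leq e^{-k}/2.
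\]
\end{lemma}

\begin{proof}
Let $\xi_j=\delta+M\{1-\cos(j\pi/k)\}/2$ for $j=0,\dots,k$. These points are increasing and lie in $[\delta,2M]$. By Lagrange interpolation, every polynomial $Q$ of degree at most $k$ satisfies
\[
Q(0)=\sum_{j=0}^kb_jQ(\xi_j),\qquad b_j=\prod_{i\neq j}\frac{\xi_i}{\xi_i-\xi_j}.
\]
The sign of $b_j$ is $(-1)^j$, and $\sum_jb_j=1$. The polynomial $Q(\xi)=T_k\{1-2(\xi-\delta)/M\}$ has $Q(\xi_j)=(-1)^j$. Since $1+k^{-2}\leq\cosh(\sqrt2/k)$, it follows that
\[
\sum_j|b_j|=T_k(1+k^{-2})\leq\cosh\sqrt2<3.
\]
Hence $K=\sum_{j\text{ even}}b_j=1+\sum_{j\text{ odd}}|b_j|$ is at most $2$. Let $\pi_1$ put mass $b_j/K$ at $\xi_j$ for even $j$. Let $\pi_0$ put mass $1/K$ at $0$ and mass $|b_j|/K$ at $\xi_j$ for odd $j$. These probability measures have the same first $k$ moments.

Let $e_j$ be the difference between the $j$th moments of $\beta\xi$ under the two measures. Then $e_j=0$ for $j\leq k$, and $|e_j|\leq(2M)^j$ for all $j$. The difference of the two mixture densities, divided by the standard normal density, is $\sum_je_j\mathrm{He}_j/j!$. Here the Hermite polynomials $\mathrm{He}_j$ are orthogonal under $\mathcal{N}(0,1)$, with squared norms $j!$. By the Cauchy--Schwarz inequality and $j!\geq(j/e)^j$,
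\[
4\,\mathrm{TV}^2\leq\sum_{j>k}\frac{(4M^2)^j}{j!}\leq\sum_{j>k}\Big(\frac{e}{25}\Big)^j\leq\sum_{j>k}e^{-2j}\leq e^{-2k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
Assume A1--A2. Let $B_0,B_1,\dots,B_p$ be disjoint subsets of $P^+$ such that $d\in B_0$, and such that $B_0$ and each $B_0\cup B_i$ are lower subsets of $P^+$. Suppose that for some $a>0$,
\[
w(B_0)\leq a,\qquad a/2\leq w(B_i)\leq a\quad(1\leq i\leq p),\qquad w(P^-)\geq pa/8.
\]
Then $\rho_d(\bw)\geq c\,\Psi(p)$, where $c>0$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
Since $\rho_d\geq1$, we may assume $p\geq16$. By rescaling, we may assume $a=1$. Apply Lemma \ref{lem:moments} with $k=\lceil3+\log p\rceil\geq6$. For $j\in\{0,1\}$, draw $\xi_1,\dots,\xi_p$ independently from $\pi_j$, and set
\[
\mu_x=\begin{cases}
0,&x\notin P^+,\\
j\delta,&x\in B_0,\\
\xi_i,&x\in B_i,\ 1\leq i\leq p,\\
2M,&\text{for all other }x\in P^+.
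\end{cases}
\]
We have $0\leq j\delta\leq\xi_i\leq2M$. Together with the assumptions on lower subsets, this shows that $\bmu\in\Omega$. Let $Q_j$ denote probability under the resulting joint law of $\bmu$ and the data.

Under either $Q_j$, the data from $B_0,B_1,\dots,B_p$ and from the remaining domains are independent. The last group has the same law under both. Within each $B_i$, the statistic $\sqrt{w(B_i)}\,\overline{Y}_{B_i}$ is sufficient for the common mean and has unit variance given $\bmu$. By Lemma \ref{lem:moments} and subadditivity, the two laws of the data satisfy
\[
\mathrm{TV}\leq pe^{-k}/2+0.4\,\delta<0.03.
\]
Let $I$ be a valid interval. Then $Q_0(0\in I)\geq3/4$ and $Q_1(\delta\in I)\geq3/4$. Therefore $Q_0(|I|\geq\delta)\geq0.47$.

Let $G$ be the event that at least $p/4$ of the $\xi_i$ are zero. Hoeffding's inequality gives $Q_0(G^c)\leq e^{-p/8}<0.14$. Hence some $\bmu$ in the support of $Q_0$ satisfies $G$ and has $P_{\bmu}(|I|\geq\delta)\geq0.33$. This $\bmu$ is zero at $d$, on all of $P^-$, and on a subset of $P^+$ with weight at least $p/8$. Thus $r(\bmu)\leq\sqrt{8/p}$, and Lemma \ref{lem:benchmark} gives
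\[
\frac{\E_{\bmu}|I|}{L^*(\bmu)}\geq\frac{0.33\,\delta\sqrt{p/8}}{4+2z}\geq c\,\Psi(p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
Increasing $p$ to $p_0$ multiplies $\Psi(p)$ by at most $\sqrt{p_0}$, so we may assume $p\geq p_0$. Fix $\bmu\in\Omega$, and put $r=r(\bmu)$ and $\lambda=\kappa\sqrt{p/\gamma}$. Note that $1\leq\lambda\leq C\Psi(p)$.

\textsl{Length.} The set $S^+(r)$ is a lower subset of $P^+$ with weight at least $r^{-2}$. Let $W_1\geq\dots\geq W_p$ be the weights of the longest initial segments contained in it, completed with zeros if there are fewer than $p$ lists. Then $\sum_\ell W_\ell\geq\gamma r^{-2}$. Since $\sum_{\ell=1}^p(p\ell)^{-1/2}\leq2$, there is an $\ell$ with
\[
W_\ell\geq\sigma_0^{-2},\qquad\text{where }\ \sigma_0=\sqrt{2/\gamma}\,(p\ell)^{1/4}r\geq r.
\]
Let $\sigma$ be the level in $[\sigma_0,2\sigma_0)$. At least $\ell$ pools at this level are contained in $S^+(r)$, and so have mean at most $\mu_d+r$. Every pool has mean at least $\mu_d$. Lemma \ref{lem:minimum}(ii) therefore applies with $b=(\mu_d+r)/\sigma$, and gives
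\[
\E(u^+_\sigma-\mu_d)_++\kappa\sigma\leq r+122\,\kappa\sigma(p/\ell)^{1/4}\leq r+244\sqrt2\,\lambda r\leq350\,\lambda r.
\]
In the same way, there is a level $\tau$ with $\E(\mu_d-u^-_\tau)_++\kappa\tau\leq350\lambda r$. Since $\widehat{h}\leq h(\sigma,\tau)$,
\begin{equation}\label{eq:Eh}
\E\widehat{h}\leq700\,\lambda r.
\end{equation}
The length bound follows from $|\widehat{I}|\leq3\widehat{h}$ and Lemma \ref{lem:benchmark}.

\textsl{Coverage.} Let $E_1$ be the event $\widehat{h}\leq1400\lambda r/\alpha$. By Equation \ref{eq:Eh} and Markov's inequality, $P(E_1^c)\leq\alpha/2$. On $E_1$, Equation \ref{eq:h} shows that $\widehat{\sigma}$ and $\widehat{\tau}$ are at most
\[
\overline{\sigma}=1400\,\alpha^{-1}\sqrt{p/\gamma}\;r.
\]
At each level that has pools, let $m^+_\sigma\geq\mu_d$ be the smallest pool mean on $P^+$, and let $m^-_\sigma\leq\mu_d$ be the largest pool mean on $P^-$. Put $\epsilon=\kappa r/4$. Let $E_2$ be the event that
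\[
u^+_\sigma>m^+_\sigma-\epsilon\qquad\text{and}\qquad u^-_\sigma<m^-_\sigma+\epsilon
\]
at all levels $\sigma\leq\overline{\sigma}$ for which the respective side has pools. With $\sigma_1=r/(2k^2)$, Lemma \ref{lem:minimum}(i) gives
\[
P(E_2^c)\leq4p^{-1/2}\sum_{\sigma\leq\overline{\sigma}}e^{-\sigma_1/\sigma}.
\]
The levels $\sigma\leq\sigma_1$ contribute at most $\sum_{i\geq0}e^{-2^i}<1$ to the sum. There are at most $1+\log_2(\overline{\sigma}/\sigma_1)$ other levels. Hence $P(E_2^c)\leq\alpha/2$ by Equation \ref{eq:p0}.

We claim that $\widehat{h}\geq\epsilon$ on $E_1\cap E_2$. Suppose that $r=r^+$; the other case is symmetric. If $\widehat{\sigma}>r/2$, then $\widehat{h}\geq\kappa\widehat{\sigma}\geq\epsilon$. If $\widehat{\sigma}\leq r/2$, then every pool on $P^+$ at level $\widehat{\sigma}$ has weight at least $4r^{-2}$. By Equation \ref{eq:strict}, at least three quarters of that weight is on domains with $\mu_x\geq\mu_d+r$. Thus $m^+_{\widehat{\sigma}}\geq\mu_d+3r/4$. Since $\epsilon\leq r/4$,
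\[
\widehat{h}\geq u^+_{\widehat{\sigma}}-u^-_{\widehat{\tau}}\geq3r/4-2\epsilon\geq\epsilon.
\]
This proves the claim. On $E_1\cap E_2$ we conclude that $u^+_{\widehat{\sigma}}+\widehat{h}\geq\mu_d$ and $u^-_{\widehat{\tau}}-\widehat{h}\leq\mu_d$. This event has probability at least $1-\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
The upper bound is Theorem \ref{theo:upper} with Dilworth's scheme.

For the lower bound, put $p=\Delta_d$. Since $\rho_d\geq1$, we may assume $p\geq2$. After reversing the ordering and the signs if necessary, there is an antichain $x_1,\dots,x_p$ in $P^+$. It does not contain $d$. As $d$ is not an extreme domain, there is also a domain $y\prec d$. Give each $x_i$ precision $1$, give $y$ precision $p$, and give all other domains precision $1/D$. Let $B_i=\{x_i\}$, and let $B_0$ consist of the domains of $P^+$ that lie strictly below some $x_i$. These sets satisfy the conditions of Lemma \ref{lem:lower} with $a=1$, which gives the lower bound.

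If $d$ is minimal, then $P^-=\{d\}$, so $r(\bmu)\geq r^-=w_d^{-1/2}$. By Lemma \ref{lem:benchmark}, the direct interval has length $2zw_d^{-1/2}\leq20zL^*(\bmu)$. A maximal domain is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:table}]
The upper bound in (i) follows from Theorem \ref{theo:upper} and Lemma \ref{lem:table}. For the lower bounds, take all precisions equal to $1$. Since $\rho_d\geq1$, it suffices to treat large $m$ in (i) and large $q$ in (ii).

We use the following consequence of Lemma \ref{lem:lower}. Suppose that $|P^-|\geq|P^+|$, and that $R_1,\dots,R_p$, $p\geq2$, are lower subsets of $P^+$ with $a\geq1$ cells each. Let $B_0$ be the set of cells belonging to at least two of them. If $|B_0|\leq a/2$, then
\begin{equation}\label{eq:boxes}
\rho_d\geq c\,\Psi(p).
\end{equation}
Indeed, $B_0$ is a lower subset containing $d$. The sets $B_i=R_i\setminus B_0$ are disjoint and have between $a/2$ and $a$ cells. Each $B_0\cup B_i=B_0\cup R_i$ is a lower subset, and $|P^-|\geq|P^+|\geq pa/2$.

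(i) Let all coordinates of $d$ equal $\lceil(m+1)/2\rceil$. Then $|P^-|\geq|P^+|$, and after renumbering $P^+=\{1,\dots,m'\}^q$ with $m/2\leq m'\leq m$. Put
\[
g=\left\lceil\log_2\{2q(1+\log_2m')^{q-1}\}\right\rceil,\qquad J=\lfloor(\log_2m')/g\rfloor.
\]
For each vector $v$ of $q$ nonnegative integers with sum $J$, let $R_v=\prod_{i=1}^q\{1,\dots,2^{gv_i}\}$. Each of these boxes has $a=2^{gJ}$ cells, and their number $p$ satisfies
\[
\frac{J^{q-1}}{(q-1)!}\leq p\leq(1+\log_2m')^{q-1}.
\]
If $v'\neq v$, then $v'_i\leq v_i-1$ for some $i$. A cell of $R_v$ that belongs to another box therefore has its $i$th coordinate at most $2^{g(v_i-1)}$ for some $i$. There are at most $q2^{-g}a$ such cells in $R_v$, so $|B_0|\leq pq2^{-g}a\leq a/2$. For fixed $q$, the integer $g$ has order $\log\log m$. Hence $p$ is at least a constant times $(\log m/\log\log m)^{q-1}$, and Equation \ref{eq:boxes} gives the stated bound.

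(ii) Put $\ell=\lfloor q/4\rfloor$. Let $d$ have $2\ell$ factors at the low level and the rest at the high level. Then $|P^-|\geq|P^+|$, and the cells of $P^+$ correspond to the subsets of those $2\ell$ factors.

By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}$ of $\{0,1\}^\ell$. Greedy selection thus gives $p=\lfloor2^{\ell/8}\rfloor$ words at mutual distances at least $\ell/4$. Arrange the $2\ell$ factors in $\ell$ pairs. Each word $v$ selects one factor from each pair, and we let $R_v$ consist of all subsets of the selected factors. Then $|R_v|=a=2^\ell$, and $|R_v\cap R_{v'}|\leq2^{3\ell/4}$ for $v\neq v'$. Hence $|B_0|\leq p^22^{3\ell/4}/2\leq a/2$. Equation \ref{eq:boxes} gives $\rho_d\geq c\,2^{q/64}q^{-3/2}\geq c'D^{1/65}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:correlated}]
(i) We indicate the model by a subscript. By adding independent normal noise, an interval that is valid for one covariance matrix can be reproduced, with the same distribution, under any smaller covariance matrix. Thus
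\[
L^*_{\Lambda\bw}\leq L^*_{\bS}\leq L^*_{\bw}.
\]
If $\Lambda t^2w(S^{\pm}(t))\geq1$, then $(\sqrt{\Lambda}\,t)^2w(S^{\pm}(\sqrt{\Lambda}\,t))\geq1$. Hence $r_{\bw}\leq\sqrt{\Lambda}\,r_{\Lambda\bw}$, and Lemma \ref{lem:benchmark} gives $L^*_{\bw}\leq C\sqrt{\Lambda}\,L^*_{\Lambda\bw}$. The three benchmarks therefore agree within a factor $C\sqrt{\Lambda}$. Transferring intervals in the same way gives $\rho_d(\bS)\leq C\sqrt{\Lambda}\,\rho_d(\bw)$ and $\rho_d(\bw)=\rho_d(\Lambda\bw)\leq C\sqrt{\Lambda}\,\rho_d(\bS)$.

(ii) Write $\|\boldsymbol{v}\|^2=\boldsymbol{v}^\top\bS^{-1}\boldsymbol{v}$, and let
\[
\omega(\bmu)=\max\{|\nu_d-\mu_d|:\ \bnu\in\Omega,\ \|\bnu-\bmu\|\leq1\}>0.
\]
The two-point argument in Lemma \ref{lem:benchmark} gives $L^*(\bmu)\geq\omega(\bmu)/10$. Consider the classical projection of a confidence ellipsoid,
\[
I=\{\nu_d:\ \bnu\in\Omega,\ \|\bnu-\bY\|^2\leq D/\alpha\}.
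\]
It is valid by Markov's inequality. Every $\bnu$ in its definition satisfies $\|\bnu-\bmu\|\leq t$, where $t=\sqrt{D/\alpha}+\|\bY-\bmu\|\geq1$. By convexity, $\bmu+(\bnu-\bmu)/t\in\Omega$, so $|\nu_d-\mu_d|\leq t\,\omega(\bmu)$. Hence $\E_{\bmu}|I|\leq2(\sqrt{D/\alpha}+\sqrt{D})\,\omega(\bmu)$.

(iii) Put $\theta_1=\mu_1$, $\theta_2=\mu_2$ and $\theta_x=\mu_2+\mu_x-\mu_{x-1}$ for $x\geq3$. This invertible linear map $\boldsymbol{F}$ preserves the second coordinate. It carries the simple order cone onto the cone defined by $\theta_1\leq\theta_2\leq\theta_x$ for all $x\geq3$, for which $\Delta_2=D-2$. By Theorem \ref{theo:main}, some positive definite diagonal precision matrix $\bW$ gives price at least $c\,\Psi(D-2)\geq c\,\Psi(D)/\sqrt3$ for that cone. The covariance $\bS=\boldsymbol{F}^{-1}\bW^{-1}(\boldsymbol{F}^{-1})^\top$ gives an equivalent problem for the simple ordering.
\end{proof}

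\begin{proof}[Proof of Theorem \ref{theo:design}]
Let $\phi_{\boldsymbol{V}}$ denote the density of $\mathcal{N}(\boldsymbol{0},\boldsymbol{V})$. Let $F_N$ be the event that $\bW^{-1}-\widehat{\bS}_N\geq(\bW^{-1}-\bS)/2$, whose probability tends to one. The law of $\bZ_N+\boldsymbol{\eta}_N$, restricted to $F_N$, has density
\[
f_N(\boldsymbol{y})=\E\big[1_{F_N}\,\phi_{\bW^{-1}-\widehat{\bS}_N}(\boldsymbol{y}-\bZ_N)\big].
\]
The integrand is a bounded function of $(\bZ_N,\widehat{\bS}_N)$ that is continuous at every point whose second component is $\bS$. By A3, $f_N$ converges pointwise to the convolution of $\mathcal{N}(\boldsymbol{0},\bS)$ with $\phi_{\bW^{-1}-\bS}$, which is $\phi_{\bW^{-1}}$. By Scheff\'e's lemma, $\bZ_N+\boldsymbol{\eta}_N$ converges in total variation to $\mathcal{N}(\boldsymbol{0},\bW^{-1})$.

Total variation is invariant under translation. The law of $\sqrt{n_N}\,\tilde{\boldsymbol{y}}_{s_N}+\boldsymbol{\eta}_N$ is therefore within $o(1)$ of the model in A2 with $\bmu=\sqrt{n_N}\,\overline{\boldsymbol{y}}_{U_N}\in\Omega$. Both conclusions now follow from Theorem \ref{theo:upper}, the second by Markov's inequality.
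\end{proof}

\end{document}
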